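# Contact patterns in constrained data smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

On each of the $N+1$ mesh intervals, the best smoothing function in a piecewise linear strip is known to meet the constraints in one of seven ways. We ask which sequences of these cases occur, and how often the sequence can change while a weight is tuned. The data are assumed to lie strictly inside the strip, and the weight matrix to be diagonal with positive, possibly infinite, entries. We show that a sequence occurs for some mesh, strip, data and weights if and only if it obeys a sign rule at the mesh points. There are exactly $\frac12[(1+\sqrt2)^{2N+1}+(1-\sqrt2)^{2N+1}]$ such sequences. When one weight varies and the other data are interpolated, the worst-case number of changes lies between $4^{N-1}-1$ and $11\cdot4^N$. When all weights equal one varying smoothing parameter, it lies between $4^{N-3}-1$ and $C_0^N$ for an absolute constant $C_0$. Both lower bounds hold on a uniform mesh.

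**KEYWORDS**

continuation, data smoothing, smoothing spline, solution path, state constraints

## 1 | INTRODUCTION

A function that fits data $(t_i,y_i)$, $i=1,\dots,N+2$, under a penalty on the $L_2$ norm of its second derivative is a cubic spline with knots $t_i$.[1] Bounds on the function create additional knots. For interpolation, these were studied by Opfer and Oberle,[2] Dontchev,[3] and Dontchev and Kolmanovsky.[4] Dontchev, Kolmanovsky and Tran[5] treated smoothing in a piecewise linear strip. They showed that on each mesh interval the solution falls into one of seven cases, with at most two additional knots. Their algorithm tests these cases interval by interval, and their examples follow the solution as one weight is increased.

This article concerns the sequence of cases along the whole mesh, which we call the *contact pattern*. We work with diagonal positive weights and data strictly inside the strip. We first determine which of the $7^{N+1}$ sequences are patterns of some problem. We then fix the mesh, strip and data and count the changes of pattern as a weight varies. If the remaining data are interpolated, the worst case has exact order $4^N$. For finite weights we obtain exponential lower and upper bounds whose bases do not match.

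Exponentially long paths go back to Klee and Minty.[6] Gärtner et al.[7] found them for support vector machines, and Mairal and Yu[8] showed that a Lasso path in $p$ variables has $(3^p+1)/2$ segments in the worst case. We borrow from these works the idea of nested scales, each of which multiplies the length of the path. In their constructions the matrices are designed for the purpose. In ours the quadratic form is that of an equally spaced cubic spline, and only the data and the strip are chosen. A closer model is that of Bento et al.,[9] who wrote the weighted fused Lasso as a discrete first-order problem in a strip of varying width and found a quadratic worst case. In all these regularization problems the path is piecewise linear and no active set recurs. That source of upper bounds is not available here, since the contact points move.

Smoothing in a strip is also a state-constrained optimal control problem for the double integrator. For problems with a second-order state constraint, Hermant[10] analyzed local changes in the structure of the solution and proposed a continuation method that follows them. Our results bound, for the present problem, the number of changes that such a method can meet.

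## 2 | PROBLEM SETTING

Let $N\ge1$, $t_1<\dots<t_{N+2}$ and $I_j=[t_j,t_{j+1}]$. The problem is

$$\text{Minimize }\ \frac12\Big(\|f''\|_2^2+\sum_{i=1}^{N+2}q_i(f(t_i)-y_i)^2\Big)\ \text{ subject to }\ e\le f\le d,\ \ f\in W^{2,2}[t_1,t_{N+2}].\tag{1}$$

The functions $e<d$ are continuous and linear on each $I_j$. Throughout,

$$e(t_i)<y_i<d(t_i),\qquad 0<q_i\le\infty,\tag{2}$$

where $q_i=\infty$ stands for the constraint $f(t_i)=y_i$. Stretching time by a factor $h$ and dividing the weights by $h^3$ gives an equivalent problem.

The solution exists and is unique, and (2) implies Slater's condition, so the multiplier rule is necessary and sufficient.[3,5,11] To state it, put $J_i(f)=f'''(t_i+)-f'''(t_i-)$, with $f'''=0$ outside $[t_1,t_{N+2}]$. A feasible $f$ is optimal if and only if $f\in C^2$, $f''(t_1)=f''(t_{N+2})=0$, and there are finite nonnegative measures $\mu_e$ and $\mu_d$, supported on $\{f=e\}$ and $\{f=d\}$, such that

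$$f''''=\mu_e-\mu_d\quad\text{in each }(t_j,t_{j+1}),\tag{3}$$

$$J_i(f)=q_i(y_i-f(t_i))+(\mu_e-\mu_d)(\{t_i\})\quad\text{whenever }q_i<\infty.\tag{4}$$

An *extremal* is a $C^2$ function on one mesh interval $[a,b]$ that lies in the strip and satisfies (3). By Theorem 1 and Section 4 of Reference 5, an extremal is a cubic spline whose contact with the constraints in $(a,b)$ is of one of the following forms:

- Case 0: no contact.
- Cases 1 and 2: one touching point, on $e$ and on $d$, respectively.
- Cases 3 and 4: one subarc of positive length, on $e$ and on $d$, respectively.
- Cases 5 and 6: two touching points, on $e$ and then $d$ in Case 5, and in the opposite order in Case 6.

Additional knots can occur only at touching points and at ends of subarcs. There $f'''$ jumps up on $e$ and down on $d$. The reflection $f\mapsto-f$ exchanges the two cases in each pair.

The *pattern* of a solution is $(c_1,\dots,c_{N+1})$, where $c_j$ is its case on $I_j$. In a family of problems with a real parameter, a *breakpoint* is a parameter value at which the pattern is not locally constant. We write $Tf(t)=(f(t),f'(t),f''(t))$ and read inequalities for $Tf$ componentwise.

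## 3 | CHARACTERIZING THE PATTERNS

Neighboring intervals are linked by the continuity of $f''$. We therefore begin with the sign of $f''$ at the ends of an extremal.

**Lemma 1.** *Let $f$ be an extremal on $[a,b]$.*

1. *In Case 1, $f''(a)>0$ or $f''(b)>0$.*
2. *In Case 3, $f''\ge0$ at both ends, with equality only at an end that the subarc reaches.*
3. *In Case 5, with touching points $\sigma<\tau$, we have $f''>0$ on $[a,\sigma]$, $f''<0$ on $[\tau,b]$, and $f'''<0$ on all three pieces.*

*Proof.* In Case 1, $f''$ is convex. If it were nonpositive at both ends, $f-e$ would be concave and nonnegative with an interior zero, hence identically zero.

In Case 3, with subarc $[\sigma,\sigma']$, we have $f-e=\alpha(\sigma-t)_+^3+\alpha'(t-\sigma')_+^3$ with $\alpha,\alpha'>0$.

In Case 5, $f''$ is linear on $[\sigma,\tau]$ and $f''(\sigma)\ge0\ge f''(\tau)$. If $f''(\sigma)=0$, then $f-e$ is concave on $[\sigma,\tau]$ with a double zero at $\sigma$, so $f(\tau)\le e(\tau)$, which is false. Thus $f''(\sigma)>0$, and likewise $f''(\tau)<0$. Hence $f'''<0$ on $(\sigma,\tau)$. By the signs of its jumps, $f'''$ is negative on the outer pieces too, and the signs of $f''$ follow. ■

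Call $(c_1,\dots,c_{N+1})$ *admissible* if there are $s_2,\dots,s_{N+1}\in\{1,-1\}$ such that, with $s_1=s_{N+2}=0$, the following rule holds for every $j$.

| $c_j$ | Condition on $(s_j,s_{j+1})$ |
|---|---|
| 0 | none |
| 1 | at least one entry is $1$ |
| 2 | at least one entry is $-1$ |
| 3 | equals $(1,1)$ |
| 4 | equals $(-1,-1)$ |
| 5 | equals $(1,-1)$ |
| 6 | equals $(-1,1)$ |

For instance, the blocks $3,4$ and $5,5$ are forbidden. So is $5,1,6$, although $5,1$ and $1,6$ are allowed. This rule is the only restriction.

**Theorem 1.** *A sequence is the pattern of a problem (1), (2), for some mesh, strip, data and weights, if and only if it is admissible. The strip can be taken of constant vertical width, the weights equal, and every touching point a knot. The number of admissible sequences is*

$$M_N=\tfrac12\big[(1+\sqrt2)^{2N+1}+(1-\sqrt2)^{2N+1}\big],$$

*that is, $7,41,239,1393,\dots$ for $N=1,2,3,4,\dots$.*

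*Proof.* Let $f$ be a solution. For $2\le i\le N+1$, let $s_i$ be the sign of $f''(t_i)$ if this is nonzero. If $f''(t_i)=0$, put $s_i=1$ when $f(t_i)=e(t_i)$, and $s_i=-1$ otherwise. Lemma 1 and its reflection give the rule, once subarcs in the two end intervals are excluded. Since $f''(t_1)=0$, a subarc on $e$ in $I_1$ would reach $t_1$. Then $q_1<\infty$ and $J_1(f)=0$, while the right side of (4) is positive by (2). The other possibilities are symmetric.

For the converse, we first construct, for each allowed triple $(c,s,s')$, an extremal $F$ in the strip $|F|\le1$ that is in Case $c$, vanishes at both ends, and has second derivatives of signs $s,s'$ there. By reflection in value and in time, four cases suffice.

*Case 0.* Take a small multiple of the cubic with $F(0)=F(1)=0$, $F''(0)=s$, $F''(1)=s'$.

*Case 1, with $s=1$.* Take the cubic with $F(0)=F(1)=0$, $F''(0)=2$, $F''(1)=s'$. The function $F(t)+F(1-t)$ is strictly convex and vanishes at the ends, so $\max F<-\min F$ on $[0,1]$. Normalize so that $\min F=F(\sigma)=-1$. Add $\kappa(\sigma-t)_+^3$ with small $\kappa>0$ and move the left end to the nearby zero, which exists because $F'(0)<0$.

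*Case 3.* Take $F=-1+(|t|-1)_+^3$ on $[-2,2]$.

*Case 5.* Take $(3t-t^3)/2$ on $[-\sqrt3,\sqrt3]$. Add $\kappa(-1-t)_+^3-\kappa(t-1)_+^3$ with small $\kappa>0$ and move both ends to the nearby zeros.

Given an admissible sequence, place the corresponding functions $F_j$ on consecutive intervals $I_j$. Rescale time in each of them in turn so that the second derivatives agree at the junctions. Let $f\in C^2$ satisfy $f''=F_j''$ on $I_j$, and let $\ell$ be the broken line through the points $(t_i,f(t_i))$. Then $f-\ell=F_j$ on $I_j$. Put $e=\ell-1$, $d=\ell+1$, $q_i=q>\max_i|J_i(f)|$ and $y_i=f(t_i)+J_i(f)/q$. Conditions (2)–(4) hold and $f''$ vanishes at both ends, so $f$ is the solution.

To count, consider the words $(c_1,\dots,c_j)$ that obey the rule so far. Let $a_j$ of them permit both values $\pm1$ of $s_{j+1}$, and let $b_j$ permit exactly one. The table gives

$$a_1=1,\quad b_1=2,\qquad a_{j+1}=3a_j+2b_j,\quad b_{j+1}=4a_j+3b_j.$$

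As $s_{N+2}=0$, the last letter can be chosen in three ways after a word of the first type and in two ways after a word of the second. Hence $M_N=3a_N+2b_N=a_{N+1}$. Finally, $a_2=7$ and $a_{j+2}=6a_{j+1}-a_j$, which gives the formula. ■

Signs at the mesh points also control the total number of knots.

**Proposition 1.** *Over all problems (1), (2) with given $N$, the largest number of additional knots is $2N$. Over those with constant $e$ and $d$, it is $N$.*

*Proof.* By Theorem 1, the two end intervals contain at most one additional knot each. The pattern $(1,3,\dots,3,1)$ attains $2N$.

Let $e,d$ be constant and put $E=f'f''$. Now $f'=0$ at every additional knot. In Case 5, Lemma 1 gives $E(a)<0<E(b)$. In Case 3, a knot at the left end of the subarc gives $E(a)<0$, and one at its right end gives $E(b)>0$. In Case 1 with a knot $\sigma$, we have $f''(\sigma)\ge0$ and either $f'''(\sigma-)<0$ or $f'''(\sigma+)>0$. These give $E(a)<0$ and $E(b)>0$, respectively. The reflected cases are the same.

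Thus the number of additional knots in $I_j$ is at most the number of true inequalities among $E(t_j)<0$ and $E(t_{j+1})>0$. Since $E(t_1)=E(t_{N+2})=0$, the total is at most $N$.

To attain $N$, start inside the strip with $f'>0$ and $f''=0$. Whenever $f'>0$ and $f''\ge0$, some negative constant value of $f'''$ makes the next maximum equal to $d$. Put a knot there and the next mesh point shortly after it, where $f'<0$ and $f''<0$. Repeat with the constraints exchanged. After $N$ such intervals, finish with a short one on which $f''$ returns linearly to zero, and interpolate the resulting values. ■

## 4 | CHANGES OF PATTERN AS A WEIGHT VARIES

Fix $k$, and let $q_i=\infty$ for $i\ne k$. It is convenient to use the value at $t_k$ as the parameter. For $e(t_k)<\eta<d(t_k)$, let $f_\eta$ be the solution with all weights infinite and with $y_k$ replaced by $\eta$. We compare these functions by sign arguments of the kind used by Leighton and Nehari[12] for linear fourth-order equations.

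**Lemma 2.** *Let $w\in C^2[a,z]$, $a<z$, have a concave second derivative. Suppose $Tw(a)\ge0$, $Tw(a)\ne0$ and $w(z)\le0$. Then $w'(z)<0$ and $w''(z)<0$. If $w$ is a cubic polynomial, then $Tw(t)<0$ for all $t>z$.*

*Proof.* The function $w$ is positive just to the right of $a$. Hence $w'(z_1)<0$ and $w''(z_2)<0$ for some $a<z_2<z_1<z$. Since $w''$ is concave and $w''(a)\ge0$, it is negative and decreasing from $z_2$ onward. Both assertions follow. ■

Let $w=g-f$ be a difference of two extremals. Where $w>0$ we have $g>e$ and $f<d$, so $w''''\le0$. Similarly, $w''''\ge0$ where $w<0$. Integration by parts between two zeros $z<z'$ of $w$ gives

$$(w'w'')(z')-(w'w'')(z)\ge\int_z^{z'}(w'')^2\,dt.\tag{5}$$

Now take $w=f_{\eta'}-f_\eta$. It vanishes at $t_i$ for $i\ne k$, and $w''$ vanishes at both ends. Therefore

$$(w'w'')(t_i)\ge\int_{t_1}^{t_i}(w'')^2\,dt\quad(i<k),\qquad (w'w'')(t_i)\le0\quad(i>k).\tag{6}$$

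Fix $j<k$, write $I_j=[a,b]$, and let $\mathcal F_j$ be the set of restrictions of the functions $f_\eta$ to $I_j$. The difference $w$ of any two members satisfies

$$w(a)=0,\qquad w'(a)w''(a)\ge0,\tag{7}$$

$$\text{neither }Tw(b)>0\text{ nor }Tw(b)<0.\tag{8}$$

Only (8) needs proof, and only when $b=t_k<t_{N+2}$. Suppose $Tw(t_k)>0$, and let $z\le t_{k+1}$ be the next zero of $w$. Then $w''$ is concave on $[t_k,z]$, so $(w'w'')(z)>0$ by Lemma 2. By (5), $(w'w'')(t_{k+1})>0$, contrary to (6). The same argument applies to $-w$.

The next lemma is the source of the base $4$.

**Lemma 3.** *Each of Cases 0, 1, 2, 5, 6 contains at most one member of $\mathcal F_j$ with prescribed $Tf(a)$. Together they contain at most four.*

*Proof.* Suppose $f(z)>e(z)$, $f$ is cubic on $[z,\sigma]$, and $\sigma$ is a touching point on $e$. Write $f-e=p(t)+\beta(t-z)^3$ on this interval, where the quadratic $p$ is determined by $Tf(z)$. The function $R(r)=r^3p(z+1/r)$ is a cubic polynomial with positive leading coefficient. Moreover, $R+\beta$ has a multiple zero at $r_0=1/(\sigma-z)$ and is nonnegative for $r\ge r_0$. Hence $r_0$ is the largest zero of $R'$, and $\beta=-R(r_0)$. So $Tf(z)$ determines both $\sigma$ and the cubic. The same holds for a touching point on $d$.

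Two members in the same case with the same $Tf(a)$ therefore agree up to their last touching point $z$, where $z=a$ in Case 0. Their difference is a multiple of $(t-z)_+^3$, and it vanishes by (8). Finally, Cases 5 and 6 require opposite signs of $f''(a)$. ■

Call an extremal *degenerate* if it has a touching point at which $f''=0$ or $f'''$ has no jump.

**Lemma 4.** *The set $\mathcal F_j$ has at most eight degenerate members. All its members in Case 3 have the same $Tf(a)$, and so do all its members in Case 4.*

*Proof.* By Lemma 1 there are, up to reflection, four kinds of degenerate member. We show that each kind occurs at most once.

1. *Case 1 with $f''(\sigma)=0$.* Here, and also in Case 3, $f-e$ is a multiple of $(\sigma-t)^3$ on $[a,\sigma]$. With $\Delta=y_j-e(a)>0$ and $h=\sigma-a$, we get $f'(a)=e'-3\Delta/h$ and $f''(a)=6\Delta/h^2$. The first increases with $h$ and the second decreases, so (7) allows only one value of $h$. This proves the assertion about subarcs, and Lemma 3 gives uniqueness in Case 1.

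For the other kinds, suppose $f\ne g$ are of the same kind and put $w=g-f$. By Lemma 3 and (7), we may assume $Tw(a)\ge0$ and $Tw(a)\ne0$. Subscripts distinguish the touching points of $f$ and $g$.

2. *Case 1 with no knot at $\sigma$.* Then $w$ is cubic and $w(\sigma_g)\le0$. Lemma 2 contradicts (8).

3. *Case 5 with no knot at $\sigma$.* Let $\hat f,\hat g$ be the cubic polynomials that agree with $f,g$ on $[a,\tau_f]$ and $[a,\tau_g]$, respectively. The cubic $d-\hat f$ is positive at $a$, has a double zero at $\tau_f$, and has positive leading coefficient. Hence $\hat f\le d$ on $[a,\infty)$, with $d$ extended linearly, and likewise $\hat g\le d$. Thus $\hat w=\hat g-\hat f$ satisfies $\hat w(\tau_g)\ge0\ge\hat w(\tau_f)$. By Lemma 2, $\hat w>0$ on $(a,\tau_g)$, and so $\tau_f\ge\tau_g>\sigma_g$. But then $\hat w(\sigma_g)=e(\sigma_g)-f(\sigma_g)\le0$, a contradiction.

4. *Case 5 with no knot at $\tau$.* Now $f''$ is convex, so $w''$ is concave on $[a,\sigma_g]$. Since $w(\sigma_g)\le0$, Lemma 2 gives $w'(\sigma_g)<0$ and $w''(\sigma_g)<0$. The first inequality says $(f-e)'(\sigma_g)>0$. By Lemma 1, $(f-e)'\le0$ on $[a,\sigma_f]$, so $\sigma_g>\sigma_f$. Therefore $-w$ is cubic on $[\sigma_g,b]$, and $-w(\tau_g)\le0$. Lemma 2, applied to $-w$ from $\sigma_g$, contradicts (8). ■

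**Lemma 5.** *If $f_\eta$ is not degenerate on $I_j$, then $c_j$ is constant near $\eta$.*

*Proof.* Let $\eta_n\to\eta$ and $f_n=f_{\eta_n}$. Choose functions $g_n$, bounded in $C^2$, that have the same mesh values as $f_n$ and stay at a fixed distance $\delta>0$ from both constraints. Then $\|f_n''\|_2\le\|g_n''\|_2$, and the multipliers of $f_n$ satisfy

$$\delta\,(\|\mu_e^n\|+\|\mu_d^n\|)\le\int(g_n-f_n)\,d(\mu_e^n-\mu_d^n)=\int f_n''(g_n-f_n)''\,dt.$$

So the multipliers are bounded, and hence so are the $f_n'''$. Every subsequence has a further subsequence along which $f_n$ converges in $C^2$ and the multipliers converge weakly. The limit satisfies the optimality conditions, so $f_n\to f_\eta$ in $C^2$.

For large $n$, all contacts of $f_n$ lie near contacts of $f_\eta$ with the same constraint. Any fixed neighborhood of an additional knot of $f_\eta$ eventually contains a contact of $f_n$, since otherwise $f_\eta''$ would be linear there. Near a touching point with $f_\eta''\ne0$, the function $f_n$ has no subarc. If $f_\eta$ has a subarc, both its ends are additional knots, so $f_n$ has two contacts with that constraint and hence a subarc. Thus the case is preserved. ■

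We can now count the breakpoints.

**Theorem 2.** *For any mesh, strip and data satisfying (2), let $q_k=\lambda\in(0,\infty)$ and $q_i=\infty$ for $i\ne k$. The number of breakpoints in $\lambda$ is at most*

$$\tfrac83\big(4^{k-1}+4^{N+2-k}-2\big)+1<11\cdot4^N.$$

*Proof.* We first count breakpoints in $\eta$. Suppose some $c_j$ with $j<k$ is not locally constant at $\eta$, and take the largest such $j$. By Lemma 5, $f_\eta$ is degenerate on $I_j$.

There is no subarc on any $I_i$ with $j<i<k$. Otherwise, as $c_i$ is locally constant, Lemma 4 would make $Tf_\eta(t_i)$ locally constant. By (6), the restriction of $f_\eta$ to $[t_1,t_i]$ would be locally constant, and so would $c_j$.

By Lemma 4, there are at most eight possibilities for $f_\eta$ on $I_j$. By Lemma 3, each possibility on one interval has at most four continuations without a subarc to the next. The restriction to $I_{k-1}$ determines $\eta$. So the number of such $\eta$ is at most

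$$\sum_{j=1}^{k-1}8\cdot4^{k-1-j}=\tfrac83(4^{k-1}-1).$$

By time reversal, the intervals to the right of $t_k$ account for at most $\frac83(4^{N+2-k}-1)$ further values.

Now let $\eta(\lambda)$ be the value at $t_k$ of the solution with weight $\lambda$. It minimizes a fixed convex function plus $\lambda(\eta-y_k)^2$. Adding the strong convexity inequalities for $\eta=\eta(\lambda)$ and $\eta'=\eta(\lambda')$ gives

$$(\lambda+\lambda')(\eta-\eta')^2\le(\lambda'-\lambda)\big[(\eta-y_k)^2-(\eta'-y_k)^2\big].$$

Hence $\eta(\lambda)$ is continuous and $|\eta(\lambda)-y_k|$ is nonincreasing. The weights for which $\eta(\lambda)$ lies on a constraint therefore form an initial interval, possibly empty. The solution is constant on it, so it contains at most one breakpoint.

For all other weights the solution is $f_{\eta(\lambda)}$, and (4) reads $J_k(f_\eta)=\lambda(y_k-\eta)$. If $\eta(\lambda)=y_k$ for some $\lambda$, the same function is optimal for every $\lambda$. Otherwise $\eta$ determines $\lambda$, and distinct breakpoints in $\lambda$ give distinct breakpoints in $\eta$. ■

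For finite weights (7) is not available, but a cruder bound holds.

**Proposition 2.** *There is an absolute constant $C_0$ such that, if the weights are finite positive affine functions of $\lambda$ on an interval, there are at most $C_0^N$ breakpoints.*

*Proof.* Consider the tuples consisting of the length of an interval, the end values of $e$ and $d$, and the one-sided derivatives of orders $0$ to $3$ at both ends of an extremal in Case $c$. Extremals have at most two knots, so these tuples form a fixed semialgebraic set, by the Tarski–Seidenberg theorem.[13] The sign and support conditions on the atom in (4) also define a fixed semialgebraic set. With slack variables, each of these sets is a projection of a real algebraic set. The remaining optimality conditions are equations of degree at most two.

The set of $\lambda$ with a given pattern is thus a projection of a real algebraic set in $n=O(N)$ variables, defined by equations of degree at most an absolute constant $D$. By Milnor's theorem,[14] such a set has at most $D(2D-1)^{n-1}$ components. Each component projects to an interval or a point. There are at most $7^{N+1}$ patterns, and every breakpoint is an endpoint of one of these projections. ■

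## 5 | WORST-CASE EXAMPLES

We now show that four continuations can be available on many consecutive intervals at once. The starting point is a cubic that just touches both constraints.

Let $P(t)=3t^2-2t^3$ and $\omega=\sqrt3/18$. On $[0,1]$, the function $P(t)-t$ attains its minimum $-\omega$ only at $A=(3-\sqrt3)/6$ and its maximum $\omega$ only at $B=1-A$. Also $P''(A)>0>P''(B)$. We widen the strip slightly:

$$e(t)=t-\omega-\gamma(t),\qquad d(t)=t+\omega+\gamma(t),\qquad\gamma(t)=\gamma_0(1-t)+\varepsilon t.$$

**Lemma 6.** *There are $\delta\in(0,1)$, $\varepsilon_*>0$ and $C\ge1$ with the following property. Let $0<\varepsilon\le\varepsilon_*$, $0\le\gamma_0\le\delta\varepsilon$, and $|\xi_i|\le\delta\varepsilon$ for $i=0,\dots,3$. Then each of Cases 0, 1, 2, 5 contains an extremal $P+v$ with $Tv(0)=(\xi_0,\xi_1,\xi_2)$ and $v(1)=\xi_3$. The one-sided derivatives of $v$ of orders $0$ to $3$ at both ends are continuous in $\xi$ and at most $C\varepsilon$ in absolute value.*

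*Proof.* We seek the extremal in the form

$$F=P+\xi_0+\xi_1t+\tfrac12\xi_2t^2+\beta t^3+\kappa(t-\sigma)_+^3-\kappa'(t-\tau)_+^3.$$

The equation $F'(\sigma)=e'$ involves neither truncated power, and $F'(\tau)=d'$ involves only the first. They define $\sigma$ near $A$, and then $\tau$ near $B$, as smooth functions of the other parameters near zero. Put $G=F(\sigma)-e(\sigma)$ and $G'=d(\tau)-F(\tau)$. Since $F$ is $C^2$-close to $P$, these are the minima of $F-e$ and $d-F$, attained only at $\sigma$ and $\tau$.

Write $H=B-A$. For $\gamma_0=0$ and $\xi=0$, to first order in $(\varepsilon,\beta,\kappa,\kappa')$,

$$G=\varepsilon A+\beta A^3,\qquad G'=\varepsilon B-\beta B^3-\kappa H^3,\qquad F(1)-1=\beta+\kappa B^3-\kappa'A^3.$$

We impose $F(1)=1+\xi_3$ and the two equations in the table. Each linearized system in $(\beta,\kappa,\kappa')$ is nonsingular, and the table gives its solution divided by $\varepsilon$.

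| Case | Equations | $\beta$ | Remaining quantities |
|---|---|---|---|
| 0 | $\kappa=\kappa'=0$ | $0$ | $G=A,\quad G'=B$ |
| 1 | $G=\kappa'=0$ | $-A^{-2}$ | $\kappa=A^{-2}B^{-3},\quad G'=B+A^{-2}(B^3-H^3B^{-3})$ |
| 2 | $\kappa=G'=0$ | $B^{-2}$ | $G=A+A^3B^{-2},\quad\kappa'=A^{-3}B^{-2}$ |
| 5 | $G=G'=0$ | $-A^{-2}$ | $\kappa=(B+A^{-2}B^3)H^{-3},\quad\kappa'=(\kappa B^3-A^{-2})A^{-3}$ |

Since $B^2-H=A^2>0$, every entry in the last column is positive. By the implicit function theorem, the exact equations have solutions that are smooth in $(\varepsilon,\gamma_0,\xi)$ and vanish at the origin. The remaining quantities equal $\varepsilon$ times the tabulated values, up to $O(\delta\varepsilon+\varepsilon^2)$. They are positive when $\delta$ and $\varepsilon_*$ are small, so $F$ is an extremal in the stated case. Smoothness gives the last assertion. ■

We chain such intervals together and let the widening grow geometrically from left to right. The effect of all earlier choices is then too small to remove any later choice.

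**Theorem 3.** *Let $t_i=i$. There is an absolute constant $q_*$ for which the following hold.*

*(a) Let $N\ge2$ and $q_*\le q\le\infty$. There are a strip and data satisfying (2) such that, with $q_1=\dots=q_{N+1}=q$ and $q_{N+2}=\lambda$, at least $4^{N-1}$ patterns occur for $\lambda\in(0,\infty)$.*

*(b) Let $N\ge4$. There are a strip and data satisfying (2) such that, with all weights equal to $\lambda$, at least $4^{N-3}$ patterns occur for $\lambda\in(0,\infty)$.*

*Proof.* Put $m=N+1$ in (a) and $m=N-1$ in (b). Let $S$ be the cubic spline on the mesh with $S(2)=S'(2)=0$, with $S''(i)=6(-1)^i$ for $2\le i\le m$, and with $S''(i)=0$ at the other mesh points. For $2\le j<m$, it equals $P(t-j)$ on $I_j$ if $j$ is even and $1-P(t-j)$ if $j$ is odd. Also $|J_i(S)|\le24$ and $J_{m+1}(S)=\pm6$.

Let $\rho=2C/\delta$, and let $\varepsilon\in(0,\varepsilon_*]$ be small. Put $\varepsilon_i=\varepsilon\rho^{i-m}$ for $i\le m$ and $\varepsilon_i=\varepsilon$ for $i>m$. Define

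$$e(i)=S(i)-\omega-\varepsilon_i,\qquad d(i)=S(i)+\omega+\varepsilon_i\qquad(2\le i\le m).$$

At the other mesh points put $e=-K$ and $d=K$, where $K$ will be chosen last.

Fix any word $(c_2,\dots,c_{m-1})$ with $c_j\in\{0,1,2,5\}$ for even $j$ and $c_j\in\{0,1,2,6\}$ for odd $j$. There are $4^{m-2}$ such words, and we show that each occurs for some $\lambda$.

Given numbers $x_i$ with $|x_i|\le\delta\varepsilon_i$, we construct $v\in C^2[1,m]$ with $v(i)=x_i$. On $I_1$, let $v$ be linear. On $I_j$, $2\le j<m$, use Lemma 6 to make $S+v$ an extremal in Case $c_j$, reflecting by $f\mapsto1-f$ when $j$ is odd. The lemma applies with $\varepsilon_{j+1}$ and $\varepsilon_j$ in place of $\varepsilon$ and $\gamma_0$, because inductively the components of $Tv(j)$ are at most $2C\varepsilon_j=\delta\varepsilon_{j+1}$ in absolute value.

In (a), extend $v$ to $I_m$ as a cubic with the same $Tv(m)$ and with $v''(m+1)=0$.

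In (b), let $Z=(t-m-1)_+^3-2(t-m-2)_+^3$. Then $Z''(m+3)=0$, and $J_i(Z)$ equals $6,-12,6$ at $i=m+1,m+2,m+3$ and zero elsewhere. Extend $v$ as a $C^2$ cubic spline on the remaining mesh, and determine a number $\theta$, by

$$v(i)=x_i+\theta J_i(Z)\quad(i=m+1,m+2,m+3),\qquad v''(m+3)=0.$$

This linear system has a unique solution. Indeed, in the homogeneous system the first three equations give

$$v=\theta\big[6(t-m)^3-60(t-m-1)_+^3+324(t-m-2)_+^3\big]\quad\text{on }[m,m+3],$$

and then $v''(m+3)=1332\,\theta$.

In both parts the quantities constructed are continuous in $x$. There is an absolute constant $C_1$ such that

$$|J_i(v)|\le C_1\varepsilon_i,\qquad|v(m+1)|\le C_1\varepsilon,\qquad\text{and, in (b),}\quad|\theta|\le C_1\varepsilon.$$

Set $r_*=\min\{\delta/(4C_1),\,\omega/25\}$ and $q_*=1/r_*$. At a mesh point strictly inside the strip, the optimality condition for the weight $1/r$ is

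$$f(i)=y_i-rJ_i(f).\tag{9}$$

For $r=0$ this is interpolation.

For (a), put $r=1/q$ and choose

$$y_i=S(i)+rJ_i(S)\quad(i\le m),\qquad y_{m+1}=S(m+1)+J_{m+1}(S).$$

The continuous map $x\mapsto(-rJ_i(v))_{i\le m}$ sends the box $|x_i|\le\delta\varepsilon_i$ into itself. By Brouwer's theorem it has a fixed point, and there $f=S+v$ satisfies (9) for $i\le m$. At the last mesh point, (4) holds without an atom for

$$\lambda=\frac{J_{m+1}(S)+J_{m+1}(v)}{J_{m+1}(S)-v(m+1)}.$$

This number is positive if $C_1\varepsilon<6$.

For (b), take a large number $Y$ and put

$$y_i=(S+YZ)(i)+r_*J_i(S+YZ),\qquad r=r_*-\theta/Y.$$

Choose $Y$ so that $C_1\varepsilon/Y\le\min\{r_*/2,\,\delta\varepsilon_1/48\}$. Then $0<r<2r_*$, and the continuous map

$$x\mapsto\Big(\frac\theta YJ_i(S)-rJ_i(v)\Big)_{i\le m+3}$$

sends the box into itself. At a fixed point, $v(i)=(r_*-r)J_i(S+YZ)-rJ_i(v)$ for every $i$. Thus $f=S+YZ+v$ satisfies (9) at every mesh point, with the common weight $\lambda=1/r$.

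In both parts the data do not depend on the word. For $2\le i\le m$, both $f(i)$ and $y_i$ are strictly inside the strip, the latter because $24r_*<\omega$. None of the finitely many functions $f$ depends on $K$. For large $K$ they lie strictly inside the strip on the remaining intervals, and so do the remaining data. Each $f$ then satisfies all the optimality conditions, so it is the solution for its value of $\lambda$. ■

A family with $n$ different patterns has at least $n-1$ breakpoints. Theorem 3(a) with $q=\infty$ therefore shows that the order $4^N$ in Theorem 2 is exact.

*Remark 1.* Since $q_*$ does not depend on $N$, part (a) can be rescaled to a uniform mesh with any fixed step $h\ge q_*^{1/3}$ and all weights but one equal to $1$. This is the form of the weight matrix in the examples of Reference 5. Part (b) can be rescaled to a uniform mesh on $[0,1]$. The margins $\varepsilon_i$ range over exponentially different scales, so the examples make no claim about typical data.

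## 6 | CONCLUSIONS

For diagonal positive weights and data strictly inside the strip, a sign rule at the mesh points describes all contact patterns and gives their exact number. If one weight varies and the other data are interpolated, the worst-case number of changes of pattern has order $4^N$. Exponentially many changes also occur for equally spaced data with a single smoothing parameter, so a continuation method that resolves every change needs exponentially many steps in the worst case. When all weights are finite, we have shown that the optimal exponential base is finite and at least $4$, but have not determined it.
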